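# Skip-bigrams place two-word trigrams on a line and a sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidaka showed that, in a two-word language, the skip bigrams at distances 1, 2 and 3 leave at most two candidates for the trigram probabilities. This note gives a short geometric proof. The skip bigrams confine the vector of next-word probabilities to a line and to a sphere, and these meet in at most two points. The proof solves no linear system and expands no polynomial. It also covers languages in which some pairs of words never occur.

## 1 Information in skip-gram statistics

Word vectors trained on the co-occurrence of nearby words capture a good deal of word meaning [1]. One explanation analyzes the training objective [2]. Hidaka [3] asked instead how much of a language the co-occurrence statistics themselves determine. The main result, [3, Lemma 1], is that three skip bigrams determine a two-word trigram system up to two possibilities.

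The proof in [3], which is the only earlier one I know, is an elimination. It sets up twelve linear equations in eight unknowns, finds that seven are independent, and writes out the one-parameter family of solutions. It then substitutes this family into the third skip bigram and computes the coefficients of the resulting quadratic, to see that the leading one is nonzero.

Here these calculations are replaced by one observation. Given two adjacent words, predict both the word after them and the word before them. The skip bigrams determine the difference of the two predictors and their inner product, so each predictor lies on a known sphere.

The tools are classical. Treating forward and backward predictors as vectors is standard in the theory of partial autocorrelation and the Durbin–Levinson algorithm [4]. Melnyk et al. [5] recover *additive* binary Markov chains from pair correlations. Melnik and Usatenko [6] expand general transition probabilities in monomials of the preceding symbols and relate the coefficients to higher correlations. No result of these works, or of [3], is assumed below.

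## 2 Skip bigram

A **trigram system** with $k$ words is a stationary process $(X_t)$ with values in $\{0,\dots,k-1\}$, in which the law of $X_t$ given the past depends only on the **context** $(X_{t-1},X_{t-2})$. Write

$$q_{c|ij}=P(X_t=c\mid X_{t-1}=i,\ X_{t-2}=j),\qquad \theta_{ij}=P(X_{t-1}=i,\ X_{t-2}=j).$$

### 2.1 Tensors and shiftgrams

The **trigram probability tensor** $Q=(q_{c|ij})$ has nonnegative entries with $\sum_c q_{c|ij}=1$. As in [3], it is assumed to have a unique stationary law $\theta$. Its **$m$-shiftgram** is the matrix

$$S_m(Q)(i,j)=P(X_{t+m}=i,\ X_t=j). \tag{1}$$

Equations (15)–(17) of [3] are the cases $m=1,2,3$ of (1), written out in terms of $Q$ and $\theta$.

## 3 Inverse problem

### 3.1 Counting trigrams with given shiftgrams

Given matrices $S_1,S_2,S_3$, call $Q$ a **solution** if $S_m(Q)=S_m$ for $m=1,2,3$. Two solutions are counted as the same if they agree on every context of positive probability.

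The proof in [3] divides by each $\theta_{ij}$, so it tacitly assumes that all contexts have positive probability. In that case "the same" means equal as tensors. Otherwise the convention is necessary. For example, take $q_{0|11}\in(0,1]$ arbitrary and $q_{0|ij}=1$ for the other contexts. All these tensors generate the text $\cdots000\cdots$.

### 3.2 Two-word trigram systems

**Theorem 1** (Hidaka [3, Lemma 1]). *Let $k=2$. For any $S_1,S_2,S_3$ there are at most two solutions. There is no solution with stationary law $\theta$ unless*

$$\theta_{ij}=S_1(i,j),\qquad \mathbf 1^\top S_1=\mathbf 1^\top S_2,\qquad S_1\mathbf 1=S_2\mathbf 1. \tag{2}$$

**Proof.** Conditions (2) are necessary because $\theta$ and $S_1$ are both the law of two adjacent words, and every margin of a shiftgram is the law of one word.

Call an object *known* if it is the same for all solutions. The words are 0 and 1, so the mean $\mu=E[X_t]=S_1(1,0)+S_1(1,1)$ and the moments $s_m=E[X_tX_{t+m}]=S_m(1,1)$, $m=1,2,3$, are known.

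Let $V$ be the Euclidean space of real functions on the support of $(X_1,X_2)$, with $\langle u,v\rangle=E[uv]$. This space and its inner product are known from $S_1$, and it is spanned by $1,X_1,X_2,X_1X_2$. For a solution $Q$, define $f,g\in V$ by

$$f=E[X_3\mid X_1,X_2],\qquad g=E[X_0\mid X_1,X_2].$$

The values of $f$ are the probabilities $q_{1|ij}$, so $f$ determines the solution. For $h\in V$ we have $\langle f,h\rangle=E[X_3h]$ and $\langle g,h\rangle=E[X_0h]$. By stationarity,

$$
\begin{array}{c|cccc}
h & 1 & X_1 & X_2 & X_1X_2\\ \hline
\langle f,h\rangle & \mu & s_2 & s_1 & \tau\\
\langle g,h\rangle & \mu & s_1 & s_2 & \tau
\end{array}
\tag{3}
$$

where $\tau=E[X_tX_{t+1}X_{t+2}]$ need not be known.

*The line.* By (3), $f$ has known inner products with $1,X_1,X_2$. These span a subspace of codimension at most one in $V$, so $f$ lies on a known line.

*The sphere.* Subtracting the rows of (3) cancels $\tau$. Thus $d=f-g$ has known inner products with a spanning set, and so $d$ is known. The Markov property gives $f=E[X_3\mid X_0,X_1,X_2]$, whence $\langle f,g\rangle=E[X_0f]=E[X_0X_3]=s_3$. Therefore

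$$\|f-d/2\|^2=\langle f,f-d\rangle+\|d\|^2/4=s_3+\|d\|^2/4,$$

and $f$ lies on a known sphere, possibly of radius zero.

A line meets a sphere in at most two points. □

## 4 Summary and Hidaka's conjecture

Stationarity fixes the difference of the two predictors, and the Markov property fixes their inner product. The line corresponds to the one-parameter family of [3] and the sphere to its quadratic, but neither has to be computed in coordinates. There is no rank or leading coefficient to check, and contexts of probability zero need no separate treatment.

Hidaka [3] conjectured extensions to more words and longer contexts. Three remarks, none needed for Theorem 1, show how far the argument goes.

**The bound two is attained.** Let $q_{c|ij}=\frac12\bigl(1+\varepsilon(-1)^{c+i+j}\bigr)$ with $0<|\varepsilon|<1$. The entries are positive and $\sum_j q_{c|ij}=1$, so the unique stationary law is uniform. Exchanging the two words replaces $\varepsilon$ by $-\varepsilon$. It leaves unchanged any $2\times2$ table whose margins are all $\frac12$. Hence these two tensors have the same shiftgrams at every distance.

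**The proof extends to longer contexts.** Consider a stationary two-word system in which each word depends on the previous $n-1$ words, where $n\ge3$. Suppose we are given $E[X_0X_n]$ and the joint law of every $n-1$ of the words $X_1,\dots,X_n$. Then there are again at most two solutions.

To see this, let $f$ and $g$ be the conditional expectations of $X_n$ and $X_0$ given $X_1,\dots,X_{n-1}$. The functions of these $n-1$ words are spanned by the squarefree monomials. Both $f$ and $g$ have known inner products with every such monomial except $X_1\cdots X_{n-1}$, and with that one their inner products are equal by stationarity. Also $\langle f,g\rangle=E[X_0X_n]$. The line and the sphere follow as before. For $n>3$ this uses more data than skip bigrams.

**With more words, finiteness can fail.** Let $k\ge3$. Choose nonzero $\varphi,\psi\in\mathbb R^k$ orthogonal to each other and to $\mathbf 1$. For small $|\varepsilon|$ put

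$$q_{c|ij}=\frac{1+\varepsilon\,\varphi_c\psi_i\varphi_j}{k}.$$

Again the entries are positive and $\sum_jq_{c|ij}=1$, so $\theta$ is uniform. Orthogonality gives $\sum_i q_{c|ij}\,q_{i|jl}=1/k$, so $X_t$ is independent of $(X_{t-2},X_{t-3},\dots)$. Thus every entry of $S_m(Q)$ equals $1/k^2$ for all $m\ge1$, whatever $\varepsilon$ is. Higher-order chains with this kind of independence go back to Rosenblatt and Slepian [7], and I claim no novelty for the phenomenon.

An extension of Theorem 1 to $k\ge3$ must therefore exclude some tensors. Whether the shiftgrams determine a *generic* tensor up to finitely many choices is not settled here.

## References

[1] T. Mikolov, K. Chen, G. Corrado, and J. Dean. Efficient estimation of word representations in vector space. arXiv:1301.3781, 2013.

[2] O. Levy and Y. Goldberg. Neural word embedding as implicit matrix factorization. In **Advances in Neural Information Processing Systems**, 2014.

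[3] S. Hidaka. Skip-bigrams reconstruct trigrams in 2-word languages. In **Proceedings of the Annual Meeting of the Association for Natural Language Processing**, paper E10-4, 2025.

[4] P. J. Brockwell and R. A. Davis. **Time Series: Theory and Methods**, 2nd edition. Springer, 1991.

[5] S. S. Melnyk, O. V. Usatenko, V. A. Yampol'skii, S. S. Apostolov, and Z. A. Maiselis. Memory functions and correlations in additive binary Markov chains. arXiv:physics/0603171, 2006.

[6] S. S. Melnik and O. V. Usatenko. Decomposition of conditional probability for high-order symbolic Markov chains. arXiv:1703.07764, 2017.

[7] M. Rosenblatt and D. Slepian. $N$th order Markov chains with every $N$ variables independent. **Journal of the Society for Industrial and Applied Mathematics**, Vol. 10, pp. 537–549, 1962.
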